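# Axiomatic characterization of the quantum relative entropy and free energy in bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilming, Gallego and Eisert characterized the quantum relative entropy with full-rank second argument by i) continuity in the first argument, ii) data processing, iii) additivity and iv) super-additivity. Their proof applies these axioms to arbitrarily many copies of a system. We determine exactly how much of this is needed: imposed up to dimension $N$, the axioms fix the relative entropy in dimension $d\ge2$, up to a factor, if and only if $N\geq 2d$. For bounded functions, and on states with eigenvalues bounded away from zero, an error $\varepsilon$ in the axioms causes an error $O(\sqrt\varepsilon)$ in the conclusion, and this order is optimal. We then turn to quantum thermodynamics. For any fixed Hamiltonian on finitely many, but at least three, levels, the free energy is, up to scale and offset, the only continuous function whose sum over two initially uncorrelated particles never increases in a Gibbs-preserving collision. This fails for two degenerate levels.

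## I. Introduction

The quantum relative entropy of two states on a finite-dimensional Hilbert space is
$$S(\rho\|\sigma)=\operatorname{tr}(\rho\log\rho-\rho\log\sigma).\tag{1}$$
It is the optimal error exponent in asymmetric hypothesis testing, and for a Gibbs state $\sigma$ it measures non-equilibrium free energy. Unless stated otherwise, second arguments have full rank. Using a theorem of Matsumoto [2], Wilming, Gallego and Eisert [1] showed that the non-negative multiples of $S$ are the only real functions $f$ with the following properties.

1. *Continuity:* $\rho\mapsto f(\rho,\sigma)$ is continuous for each $\sigma$.
2. *Data-processing inequality:* $f(T(\rho),T(\sigma))\le f(\rho,\sigma)$ for all quantum channels $T$ with $T(\sigma)$ of full rank.
3. *Additivity:* $f(\rho_A\otimes\rho_B,\sigma_A\otimes\sigma_B)=f(\rho_A,\sigma_A)+f(\rho_B,\sigma_B)$.
4. *Super-additivity:* $f(\rho_{AB},\sigma_A\otimes\sigma_B)\ge f(\rho_A,\sigma_A)+f(\rho_B,\sigma_B)$.

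Ref. [1] stresses that the free energy thereby emerges from single-shot requirements. The proof, however, applies these requirements to $\rho^{\otimes n}$ and lets $n\to\infty$. It says nothing about a function that is only known to behave well on small systems. In this note we ask: *up to which dimension must the axioms hold in order to fix $f$ in dimension $d$?*

One might expect that no finite dimension is enough. The answer turns out to be exactly $2d$. One auxiliary qubit replaces the many-copy limit, and on qubits the relative entropy is determined by the axioms for two qubits. The proof uses neither Matsumoto's theorem nor Stein's lemma. Its starting point is that super-additivity is an equality on product states. This constrains the first derivatives of $f$ strongly enough to determine them.

Several earlier results are related. Additivity and sub-additivity underlie the characterizations of entropy by Aczél, Forte and Ng [3] and by Ochs [4], whose axioms range over all dimensions. Longo [5] has extended the theorem of Ref. [1] to von Neumann algebras, assuming lower semicontinuity in each argument and again using tensor powers. Gour [6] derives the relative entropy from a different principle, monotonicity under catalytic guessing games, for which qubit catalysts suffice. There the catalyst is small, but the function is constrained on systems of every dimension.

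Our method also has consequences for quantum thermodynamics. The free energy is known to decide approximate transitions with a correlating catalyst [7, 8], if catalysts of unbounded size are available. We show that a single qubit catalyst already singles it out among continuous additive monotones of Gibbs-preserving maps. We also obtain a uniqueness theorem that involves only one Hamiltonian, with at least three levels. Its closest relatives are the uniqueness theorems for Boltzmann's $H$-function [9, 10] and their counterpart for a quantum Kac model [11]. Those concern functionals of a prescribed form under a given kinetic equation. We allow an arbitrary continuous function, and in exchange ask for monotonicity under more collisions.

## II. Axiomatic derivation in bounded dimension

We say that $f$ *fulfills the axioms up to dimension $N$* if it is a real function on pairs of states of dimension at most $N$, and Properties 1–4 hold whenever all Hilbert spaces involved, including the composite ones, have dimension at most $N$. The main technical result is the following.

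**Theorem 1 (Uniqueness in bounded dimension).** *Let $N\ge4$ and let $f$ fulfill the axioms up to dimension $N$. Then there is a constant $C\geq0$ such that $f(\rho,\sigma)=C\,S(\rho\|\sigma)$ for all pairs of dimension at most $N/2$. Properties 3 and 4 are needed only when $B$ is a qubit.*

For example, every function with Properties 1–3 that is not a multiple of $S$ on qubits violates super-additivity on two qubits. The bound $N/2$ cannot be improved.

**Theorem 2 (Sharpness).** *For every $N\ge2$ there is a function that fulfills the axioms up to dimension $N$ and is not a multiple of $S$ in any dimension $d$ with $N/2<d\le N$.*

The characterization also tolerates errors. We write $\rho\ge\lambda$ if all eigenvalues of $\rho$ are at least $\lambda$.

**Theorem 3 (Stability).** *For $d\ge2$ and $0<\lambda<1/d$ there are $\mu\in(0,\lambda]$ and $L<\infty$ with the following property. Let $f$ be defined on the pairs $\rho,\sigma\ge\mu$ of dimension at most $2d$, with $|f|\le1$. Suppose that on this domain Properties 2–4 hold up to an additive error $\varepsilon>0$. Then there is $C\ge0$ such that*
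$$|f(\rho,\sigma)-C\,S(\rho\|\sigma)|\le L\sqrt\varepsilon$$
*for all $\rho,\sigma\ge\lambda$ of dimension at most $d$. For no choice of $\mu$ can $L\sqrt\varepsilon$ be replaced by $o(\sqrt\varepsilon)$.*

Theorems 2 and 3 are proved in Appendices B and C. The proof of Theorem 1 occupies the rest of this section and is organized around one notion.

**Definition 4 (Collision).** A *species* is a full-rank state $\sigma$ of dimension at least two together with an ordered eigenbasis, to which matrix entries and the word "diagonal" refer. A *collision* between species $\sigma$ and $\tau$ is a channel $T$ with $T(\sigma\otimes\tau)=\sigma\otimes\tau$. It takes states $\rho,\xi$ to the marginals $\rho',\xi'$ of $T(\rho\otimes\xi)$. Two functions $f_\sigma,f_\tau$ on states obey the *collision inequality* if, for all collisions and all $\rho,\xi$,
$$f_\sigma(\rho')+f_\tau(\xi')\le f_\sigma(\rho)+f_\tau(\xi).\tag{2}$$

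Properties 4, 2 and 3, applied in this order, give (2) for $f_\sigma=f(\cdot,\sigma)$ whenever the product of the two dimensions is at most $N$. Three kinds of collisions do most of the work.

*Mixing.* Two systems of the same species are swapped with probability $1/2$. Then $\rho'=\xi'=(\rho+\xi)/2$, so a continuous $f_\sigma$ obeying (2) with itself is convex. In particular, it is locally Lipschitz on the full-rank states and differentiable almost everywhere [12]. The same holds for its restriction to diagonal states.

*Rotation.* The channel is conjugation by $e^{-\mathrm itV}$, where $V$ is Hermitian and commutes with $\sigma\otimes\tau$.

*Exchange.* Fix $i\ne j$, $k\ne l$ and $\theta\in[0,1]$. Measure in the product basis. Then replace $(i,l)$ by $(j,k)$ with probability $\theta\sigma_{jj}\tau_{kk}$, and $(j,k)$ by $(i,l)$ with probability $\theta\sigma_{ii}\tau_{ll}$. By detailed balance this is a collision. Set
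$$Z_{ij}=|i\rangle\langle i|-|j\rangle\langle j|,\qquad a_{ij}(\rho)=\log\frac{\rho_{ii}\,\sigma_{jj}}{\rho_{jj}\,\sigma_{ii}}.$$
At a diagonal state, the *affinity* $a_{ij}$ is the derivative of $S(\cdot\|\sigma)$ in the direction $Z_{ij}$. For full-rank diagonal inputs, the exchange gives $\rho'=\rho-\gamma Z_{ij}$ and $\xi'=\xi+\gamma Z_{kl}$, with
$$\gamma=\theta\,\rho_{jj}\,\xi_{kk}\,\sigma_{ii}\,\tau_{ll}\left(e^{a_{ij}(\rho)-a_{kl}(\xi)}-1\right).\tag{3}$$

Rotations determine how $f_\sigma$ depends on the eigenvectors of its argument.

**Lemma 5 (Coherences).** *Let $f_\sigma$ be continuous and obey the collision inequality with itself. Then*
$$f_\sigma(\rho)=u(\rho)+\operatorname{tr}(K\rho),$$
*where $K$ is real and diagonal, and $u(U\rho U^\dagger)=u(\rho)$ for all unitaries $U$.*

*Proof.* Let $\mathcal D$ be the set of full-rank states at which $f_\sigma$ is differentiable. For $\rho\in\mathcal D$, let $G(\rho)$ be the gradient, a traceless Hermitian matrix, and put $J(\rho)=[G(\rho),\rho]$.

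For $\rho,\xi\in\mathcal D$ and any rotation, the left side of (2) is maximal at $t=0$. Its derivative vanishes there, which means
$$\operatorname{tr}\big(V\,(J(\rho)\otimes\xi+\rho\otimes J(\xi))\big)=0 .$$
By linearity this holds for every $V$ commuting with $\sigma\otimes\sigma$, Hermitian or not. The choice $V=|j\rangle\langle i|\otimes|i\rangle\langle j|$ gives
$$J(\rho)_{ij}\,\xi_{ji}+\rho_{ij}\,J(\xi)_{ji}=0\qquad\text{for all }i,j.\tag{4}$$
Fix $\xi\in\mathcal D$ with no vanishing entry and set $\kappa_{ij}=-J(\xi)_{ji}/\xi_{ji}$. Then
$$J(\rho)_{ij}=\kappa_{ij}\rho_{ij}\qquad\text{for all }\rho\in\mathcal D.\tag{5}$$
Taking $\rho=\xi$ shows $\kappa_{ji}=-\kappa_{ij}$. Since $J(\xi)$ is anti-Hermitian, the $\kappa_{ij}$ are real.

Next, $\operatorname{tr}(J(\rho)\rho^2)=0$ by cyclicity of the trace. Hence the homogeneous polynomial $\sum_{i,j,k}\kappa_{ij}\rho_{ij}\rho_{jk}\rho_{ki}$ vanishes on $\mathcal D$. It then vanishes on all positive matrices, and therefore identically. For distinct $i,j,k$, the coefficient of $\rho_{ij}\rho_{jk}\rho_{ki}$ is $\kappa_{ij}+\kappa_{jk}+\kappa_{ki}$. This sum is thus zero, and by antisymmetry it is also zero when indices coincide. So $\kappa_{ij}=K_{ii}-K_{jj}$ for the diagonal matrix with $K_{ii}=\kappa_{i1}$, and (5) becomes
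$$[G(\rho)-K,\rho]=0 .\tag{6}$$

Let $u(\rho)=f_\sigma(\rho)-\operatorname{tr}(K\rho)$. Fix a Hermitian $X$ and put $\rho_t=e^{-\mathrm itX}\rho\, e^{\mathrm itX}$. This flow preserves Lebesgue measure. By Fubini's theorem, almost every $\rho$ satisfies $\rho_t\in\mathcal D$ for almost every $t$. For such $\rho$, the Lipschitz function $t\mapsto u(\rho_t)$ has derivative zero almost everywhere by (6), so it is constant. Continuity extends this to all $\rho$. ∎

Exchanges determine how $f_\sigma$ depends on populations.

**Lemma 6 (Populations).** *Let continuous functions $f_\sigma$ be given for a non-empty family of species, such that any two of them, equal or not, obey the collision inequality. Let $g_{ij}(\rho)$ be the derivative of $f_\sigma$ in the direction $Z_{ij}$. Then there is one non-decreasing, left-continuous function $\phi:\mathbb R\to\mathbb R$ such that, for every species and all $i\neq j$,*
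$$g_{ij}(\rho)=\phi(a_{ij}(\rho))\quad\text{for almost all diagonal }\rho.\tag{7}$$
*If $\phi$ is affine, then there is $C\ge0$ with $f_\sigma=C\,S(\cdot\|\sigma)+f_\sigma(\sigma)$ for every species.*

*Proof.* Call a full-rank diagonal state *regular* if the restriction of $f_\sigma$ to diagonal states is differentiable there. Let $\rho,\xi$ be regular states of any two species. Letting $\theta\to0$ in (2) and (3) shows that
$$a_{ij}(\rho)>a_{kl}(\xi)\quad\Longrightarrow\quad g_{ij}(\rho)\ge g_{kl}(\xi).$$
Let $\phi(a)$ be the supremum of $g_{kl}(\xi)$ over all species, all $k\ne l$ and all regular $\xi$ with $a_{kl}(\xi)<a$. The affinities of regular states are dense in $\mathbb R$, so $\phi$ is finite. It is non-decreasing and left-continuous by construction. For regular $\rho$ and $a=a_{ij}(\rho)$ we have $\phi(a)\le g_{ij}(\rho)\le\phi(a+)$. Since $\phi$ has at most countably many jumps and the level sets of $a_{ij}$ have measure zero, (7) follows.

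Now let $\phi$ be affine. Both $g_{ij}$ and $a_{ij}$ change sign when $i$ and $j$ are interchanged, so $\phi(a)=Ca$ with $C\ge0$. The restriction of $h=f_\sigma-C\,S(\cdot\|\sigma)$ to full-rank diagonal states is locally Lipschitz, and by (7) its gradient vanishes almost everywhere. By continuity, $h$ is constant on all diagonal states.

By Lemma 5, $h(\rho)$ is the sum of a unitarily invariant function and $\operatorname{tr}((K+C\log\sigma)\rho)$. Comparing the states $|i\rangle\langle i|$ shows that the diagonal matrix $K+C\log\sigma$ is a multiple of the identity. Hence $h$ is unitarily invariant, and so it is constant. ∎

For qubits, the two lemmas together leave no freedom in $\phi$.

**Lemma 7 (Two qubits).** *If the family in Lemma 6 consists of all qubit species, then $\phi$ is affine.*

*Proof.* Let $p(x)=1/(1+e^{-x})$ and $\pi_x=\operatorname{diag}(p(x),p(-x))$. For the species $\pi_y$ we have $a_{12}(\pi_x)=x-y$. The states $\pi_x$ and $\pi_{-x}$ are unitarily equivalent, so Lemma 5 gives
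$$f_{\pi_y}(\pi_x)-f_{\pi_y}(\pi_{-x})=\kappa\,\big(p(x)-p(-x)\big),\tag{8}$$
where $\kappa=K_{11}-K_{22}$ depends only on $y$. We differentiate in $x$ and use that $p'$ is even and positive. By (7), $\phi(x-y)+\phi(-x-y)=2\kappa$ for almost all $x$. With $\Phi(a)=\int_0^a\phi$ and $m=-y$, this integrates to
$$\Phi(m+x)-\Phi(m-x)=2\kappa x .\tag{9}$$
Consequently, for all $m$ and $x$,
$$\Phi(m+3x)-3\Phi(m+x)+3\Phi(m-x)-\Phi(m-3x)=0.\tag{10}$$
A continuous function with vanishing third differences is a polynomial of degree at most two [13]. Hence the monotone function $\phi$ is affine. ∎

Once $f$ is known on qubits, they can be used to probe a larger system. Define the *dissipation* of a collision as
$$\Sigma=S(\rho\|\sigma)+S(\xi\|\tau)-S(\rho'\|\sigma)-S(\xi'\|\tau).$$
The next lemma is a version of the familiar fact that many weak interactions dissipate little. Its protocol combines ideas from Refs. [14, 15].

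**Lemma 8 (Quasi-static driving).** *For $d\ge2$ and $\lambda>0$ there are $L_0,n_0,\mu_0>0$ with the following property. Let $\rho,\sigma\ge\lambda$ have dimension $d$ and let $n\ge n_0$. A system of species $\sigma$ can be taken from $\rho$ to $\sigma$, and also from $\sigma$ to $\rho$, by at most $L_0n$ collisions, each with a fresh qubit, whose dissipations sum to at most $L_0/n$. All species and all states of the system and of the qubits that occur are $\ge\mu_0$.*

The proof is in Appendix A.

*Proof of Theorem 1.* Channels that prepare a fixed state show that $f(\sigma,\sigma)$ does not depend on $\sigma$. Additivity on two qubits then gives $f(\sigma,\sigma)=0$. Since $N\ge4$, Lemmas 6 and 7 yield $f=CS$ on qubits.

Let $\sigma$ have dimension $d$ with $2\le d\le N/2$, and put $h=f(\cdot,\sigma)-C\,S(\cdot\|\sigma)$. For a collision with a qubit, (2) reads $h(\rho')\le h(\rho)+C\Sigma$. For full-rank $\rho$, summing over the protocols of Lemma 8 gives $|h(\rho)-h(\sigma)|\le CL_0/n$ for all large $n$. Hence $h(\rho)=h(\sigma)=0$, and continuity covers the remaining states. ∎

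The qubits are used one at a time, so $f$ is never evaluated in a dimension above $2d$.

## III. Uniqueness of the free energy for small systems

We now apply these results to the resource theory of athermality at inverse temperature $0<\beta<\infty$, in the formulation of Ref. [1]. An *object* $(\rho,H)$ consists of a state and a Hamiltonian, whose Gibbs state is $\omega_{\beta,H}=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$. Objects are composed by tensoring the states and adding the Hamiltonians. A *Gibbs-preserving (GP) map* takes $(\rho,H)$ to $(T(\rho),H')$, where $T$ is a channel with $T(\omega_{\beta,H})=\omega_{\beta,H'}$. The free energy in excess of its equilibrium value is
$$\Delta F_\beta(\rho,H)=\beta^{-1}S(\rho\|\omega_{\beta,H}).$$

### A. Qubit catalysts

We restrict the correlated-catalytic transitions of Ref. [1] to the smallest non-trivial catalysts.

**Definition 9 (Qubit-catalytic transition).** A transition $(\rho,H)\to(\rho',H')$ is *qubit-catalytic* if, for some two-level object $(\xi,R)$, a GP map takes $(\rho\otimes\xi,H+R)$ to $(\eta,H'+R)$, where $\eta$ has marginals $\rho'$ and $\xi$.

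**Result 10 (Uniqueness with one qubit catalyst).** *Let $d\ge2$ and let $M_\beta$ be a real function on objects of dimension at most $2d$. Suppose that on these objects it is additive, continuous in the state, and non-increasing under qubit-catalytic transitions. Then there is $C\ge0$ such that $M_\beta=C\,\Delta F_\beta$ on all objects of dimension at most $d$.*

*Proof.* Leaving the catalyst idle shows that $M_\beta$ does not increase under GP maps. In particular, it depends on $H$ only through $\omega_{\beta,H}$. Every full-rank state is a Gibbs state, so $f(\rho,\omega_{\beta,H})=M_\beta(\rho,H)$ defines a function with Properties 1–3 up to dimension $2d$.

For Property 4 we use the swap argument of Ref. [1]. Let $B$ be a qubit and take $(\rho_B,H_B)$ as the catalyst. Swapping it with $B$ is a qubit-catalytic transition from $\rho_{AB}$ to $\rho_A\otimes\rho_B$. Thus Property 4 holds when $B$ is a qubit, and Theorem 1 applies. ∎

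### B. Free energy for a single Hamiltonian

So far, the measure had to be defined for many Hamiltonians. For a gas of identical particles it is more natural to fix one Hamiltonian, and to ask which functions obey a second law in binary collisions. With three or more levels, this alone determines the free energy.

**Result 11 (Uniqueness for one species).** *Fix a Hamiltonian $H$ on $\mathbb C^d$ with $d\ge3$, and let $M$ be a continuous real function on states. Then*
$$M(\rho')+M(\xi')\le M(\rho)+M(\xi)$$
*holds for all collisions of two systems of species $\omega_{\beta,H}$ if and only if $M=C\,\Delta F_\beta(\cdot,H)+c$ for some $C\ge0$ and $c\in\mathbb R$.*

*Proof.* The "if" part follows from Properties 2–4 of $S$. For the converse, apply Lemma 6 to the family with one species. At regular states,
$$g_{13}=g_{12}+g_{23},\qquad a_{13}=a_{12}+a_{23}.$$
The affinities $a_{12},a_{23},\dots,a_{d-1,d}$ map the full-rank diagonal states diffeomorphically onto $\mathbb R^{d-1}$. Therefore (7) gives $\phi(a+b)=\phi(a)+\phi(b)$ for almost all $(a,b)$, and by left continuity for all $(a,b)$. A monotone additive function is linear, and Lemma 6 completes the proof. ∎

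The proof needs only mixing, rotation and exchange. Uniqueness therefore already follows from monotonicity under energy-conserving unitaries, their mixtures, and detailed-balance transitions between two levels of the pair. The assumption $d\ge3$ cannot be dropped.

**Example 12 (Two degenerate levels).** Let $d=2$, $H=0$, and let $M(\rho)$ be the largest eigenvalue of $\rho$. Collisions are now unital channels. With $a=M(\rho)$ and $b=M(\xi)$, the joint output $\eta$ therefore satisfies $(1-a)(1-b)\le\eta\le ab$. Let $P,Q$ project onto top eigenvectors of $\rho',\xi'$. Since $P\otimes1+1\otimes Q=1+P\otimes Q-(1-P)\otimes(1-Q)$, we get
$$M(\rho')+M(\xi')\le1+ab-(1-a)(1-b)=a+b .$$
So $M$ obeys the collision inequality, although it is not an affine function of the free energy.

## IV. Discussion and Outlook

We have shown that the characterization of Ref. [1] needs no large systems. The logarithm in (1), which previously came from typicality, here comes from a functional equation for $\phi$. For one species with at least three levels this is Cauchy's equation. For qubits it is Jensen's equation, which we obtained by rotating a state through superpositions into its population-inverted image.

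Our results concern monotones. They do not say that a qubit catalyst can implement every transition that lowers the free energy. They do show that, where it cannot, no continuous additive monotone defined in all dimensions explains the obstruction.

We close with an open question. For a single qubit species with non-degenerate levels, Eq. (9) is available only for one value of $m$. It allows $\phi$ to differ from a linear function by an odd periodic one. We do not know whether any such function obeys the full collision inequality. An answer would complete the list of finite systems whose binary collisions determine their free energy.

## Appendix A: Quasi-static driving

Here we prove Lemma 8. Implicit constants depend only on $d$ and $\lambda$, and $\|\cdot\|$ is the operator norm. On states with eigenvalues bounded below, $S$ is smooth with bounded derivatives. In particular, $S(\eta\|\zeta)=O(\|\eta-\zeta\|^2)$ there.

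*The path.* By Givens' QR decomposition, $\rho$ is diagonalized by a product of at most $d(d-1)/2$ unitaries $e^{-\mathrm iX}$ with
$$X=z|i\rangle\langle j|+\bar z|j\rangle\langle i|,\qquad i\ne j,\quad |z|\le\pi/2.$$
The resulting diagonal state is joined to $\sigma$ by at most $d-1$ segments in directions $Z_{ij}$, each moving weight from an entry that is too large to one that is too small. We obtain a path of $O(1)$ unitary arcs and diagonal segments, on which all states are $\ge\lambda$. The reversed path has the same form. Divide each piece into $n$ equal steps. It suffices to perform each step with at most two collisions and dissipation $O(n^{-2})$. From now on, $\rho$ denotes the current state.

*Diagonal steps.* We wish to reach $\rho-\gamma Z_{ij}$, where $0<\gamma\le1/n$. Take a qubit of species $\tau=\pi_0$, which is maximally mixed, in the diagonal state $\xi$ with
$$a_{12}(\xi)=a_{ij}(\rho)-b\gamma,\tag{11}$$
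where $b>0$ is a constant. As long as $b\gamma\le1$, the factor $\rho_{jj}\xi_{11}\sigma_{ii}\tau_{22}$ in (3) is bounded below by a constant $c>0$ independent of $b$. Choose $b=1/c$ and $n\ge b$. Then an exchange with a suitable $\theta\le1$ moves exactly the weight $\gamma$. By Taylor's theorem,
$$\Sigma=\gamma\,\big(a_{ij}(\rho)-a_{12}(\xi)\big)+O(\gamma^2)=O(n^{-2}).$$

*Unitary steps.* Take
$$\tau=\frac{\operatorname{diag}(\sigma_{ii},\sigma_{jj})}{\sigma_{ii}+\sigma_{jj}},\qquad \xi=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad V=z|i\rangle\langle j|\otimes|2\rangle\langle1|+\text{h.c.}$$
Then $V$ commutes with $\sigma\otimes\tau$, and $\operatorname{tr}_B[V,\rho\otimes\xi]=\frac14[X,\rho]$. The rotation with $t=4/n$ gives
$$\rho'=e^{-\mathrm iX/n}\rho\,e^{\mathrm iX/n}+O(n^{-2}),\qquad \xi'=\xi-\tfrac{4\mathrm i}{n}[W,\xi]+O(n^{-2}),\tag{12}$$
where $W=\operatorname{tr}_A(V(\rho\otimes1))$. A rotation preserves the joint relative entropy. Its joint output $\eta$ is within $O(1/n)$ of $\rho'\otimes\xi'$, so
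$$\Sigma=S(\eta\|\rho'\otimes\xi')=O(n^{-2}).$$

*Corrections.* It remains to remove the error in $\rho'$. That is, we must take a state $\rho\ge\lambda/2$ to $\rho+Y$, where $Y\neq0$ is Hermitian, traceless and $O(n^{-2})$. Put $\theta=4\|Y\|/\lambda$, $\zeta=\rho+Y/\theta$ and $q=\lambda/8$. Since $\zeta\ge\lambda/4$, both
$$\zeta_1=\frac{(1-q)\zeta-q\sigma}{1-2q},\qquad\zeta_2=\frac{(1-q)\sigma-q\zeta}{1-2q}$$
are states. Take $\tau=\operatorname{diag}(q,1-q)$ and $\xi=\operatorname{diag}(1-q,q)$. With probability $\theta$, measure the qubit and prepare $\zeta_k\otimes\tau$ on outcome $k$. Otherwise do nothing.

This is a collision because $q\zeta_1+(1-q)\zeta_2=\sigma$. Since $(1-q)\zeta_1+q\zeta_2=\zeta$, it gives $\rho'=\rho+Y$. Moreover, $\xi'=\xi+O(n^{-2})$, so $\Sigma=O(n^{-2})$.

For large $n$, all species and states above have eigenvalues bounded below by a constant $\mu_0>0$. ∎

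## Appendix B: Proof of Theorem 2

For $N\le3$ there are no non-trivial composite systems, and the trace distance is an example. Let $N\ge4$ and define
$$f(\rho,\sigma)=\max_T\big(S(\eta_A\|\tau_A)+S(\eta_B\|\tau_B)\big),\qquad\eta=T(\rho).\tag{13}$$
The maximum runs over all channels into bipartite systems with $d_A,d_B\le N/2$ and $d_Ad_B\le N$, such that $T(\sigma)$ is a product $\tau_A\otimes\tau_B$. The factors may be singular, in which case $S$ is evaluated on their supports.

*The axioms.* Let $\Lambda=\|\sigma^{-1}\|$. Each pair $(\zeta,\tau)$ entering (13) satisfies $\zeta\le\Lambda\tau$. For such pairs and $s>0$,
$$0\le\operatorname{tr}\zeta\log(\tau+s)-\operatorname{tr}\zeta\log\tau\le\Lambda Ns .$$
On these pairs, $S$ is thus a uniform limit of jointly continuous functions. Hence the objective in (13) is jointly continuous in $(T,\rho)$. The admissible channels form a compact set, so the maximum is attained and is continuous in $\rho$.

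Property 2 follows by composing channels. Properties 2 and 4 of $S$ give $f\le S$. The identity channel, with $d_B=1$, then gives $f=S$ up to dimension $N/2$. In a non-trivial composite system of dimension at most $N$, both factors have dimension at most $N/2$. The identity channel therefore yields Property 4, and together with $f\le S$ also Property 3.

*Failure of uniqueness.* Let $N/2<d\le N$ and let $\sigma$ be maximally mixed. For pure $\rho$, a two-outcome measurement shows $f=S=\log d$. It remains to find a state with $f<S$.

Let $\rho$ be diagonal with $\rho_{kk}\propto\exp(2^k)$, and suppose $f(\rho,\sigma)=S(\rho\|\sigma)$. Take an optimal $T$ and restrict its output to the support of $\tau_A\otimes\tau_B$. We have
$$S(\rho\|\sigma)\ge S(\eta\|\tau_A\otimes\tau_B)=S(\eta\|\eta_A\otimes\eta_B)+f(\rho,\sigma).$$
Thus $\eta=\eta_A\otimes\eta_B$, and $T$ preserves the relative entropy of the pair. By Petz's theorem [16], some channel then maps $(T(\rho),T(\sigma))$ back to $(\rho,\sigma)$.

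For $0<\alpha<1$, the quantity
$$Q_\alpha(\rho,\sigma)=\operatorname{tr}\big(\sigma\,(\sigma^{-1/2}\rho\,\sigma^{-1/2})^\alpha\big)$$
is multiplicative under tensor products and does not decrease under channels [17]. With $\ell_k=\log(d\rho_{kk})=2^k+\text{const}$, it follows that
$$\frac1d\sum_{k=1}^de^{\alpha\ell_k}=Q_\alpha(\eta_A,\tau_A)\,Q_\alpha(\eta_B,\tau_B).$$
The factors on the right are positive combinations of exponentials $e^{\alpha a}$. Their exponents range over sets $E_A$ and $E_B$ with at most $d_A$ and $d_B$ elements. Linear independence of exponentials gives $E_A+E_B=\{\ell_1,\dots,\ell_d\}$.

Since $d>d_A$ and $d>d_B$, neither set is a singleton. Pick $a\ne a'$ in $E_A$ and $b\ne b'$ in $E_B$. Then
$$(a+b)+(a'+b')=(a+b')+(a'+b),$$
and $a+b$ differs from both terms on the right. This is impossible, because $2^i+2^j=2^k+2^l$ forces $\{i,j\}=\{k,l\}$. ∎

## Appendix C: Proof of Theorem 3

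Let $\mu_0\le\lambda$ be admissible in Lemma 8 for all dimensions up to $d$. With $p$ and $\pi_x$ as in Lemma 7, choose $R\ge1$ such that $p(-R)\le\mu_0$. Set $\nu=p(-5R)/2$ and $\mu=\nu^4$. Implicit constants depend only on $d$ and $\lambda$. Write $\delta=\sqrt\varepsilon$. We may assume that $\delta$ is small, since otherwise $C=0$ works.

If $\rho,\xi,\sigma,\tau\ge\nu$, every collision has $T(\rho\otimes\xi)\ge\nu^2\,\sigma\otimes\tau\ge\mu$. For collisions between a qubit and a system of dimension at most $d$, (2) then holds with error $3\varepsilon$. As in the proof of Theorem 1, $f(\sigma,\sigma)=O(\varepsilon)$.

In Steps 1–4, $\tau$ is a qubit species, equal to $\pi_y$ in its own basis, with $|y|\le2R$. Let $\Omega$ and $\Omega'$ be the sets of qubit states that are $\ge\nu$ and $\ge2\nu$, respectively.

*Step 1: Convexity.* This is the standard argument for approximately convex functions [18]. Let $\Delta$ be the supremum of
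$$f(t\rho+(1-t)\xi,\tau)-tf(\rho,\tau)-(1-t)f(\xi,\tau)$$
over $\rho,\xi\in\Omega$ and $t\in[0,1]$. It is finite because $|f|\le1$. By symmetry we may take $t\le1/2$. Then $t\rho+(1-t)\xi$ is the midpoint of $\xi$ and $2t\rho+(1-2t)\xi$. Mixing gives $\Delta\le\Delta/2+3\varepsilon/2$, so $\Delta\le3\varepsilon$.

By Carathéodory's theorem, the convex envelope of $f(\cdot,\tau)$ on $\Omega$ is within $O(\varepsilon)$ of $f(\cdot,\tau)$. From now on, $f_\tau$ denotes this envelope. It obeys (2) with error $O(\delta^2)$ for inputs and outputs in $\Omega$, and its subgradients on $\Omega'$ are $O(1)$. For subgradients $G(\rho)$ and $G(\xi)$ at the inputs, convexity gives
$$\operatorname{tr}\big(G(\rho)(\rho'-\rho)\big)+\operatorname{tr}\big(G(\xi)(\xi'-\xi)\big)\le O(\delta^2).\tag{14}$$
For diagonal inputs and outputs, the same holds with subgradients of the restrictions to diagonal states.

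*Step 2: Coherences.* Apply (14) to rotations with $t=\pm\delta$. This gives (4) with error $O(\delta)$ at all points of differentiability in $\Omega'$. Choose the fixed state $\xi$ of Lemma 5 with all entries of modulus at least $1/5$. Then (5) holds with error $O(\delta)$, and the $\kappa_{ij}$ are real and antisymmetric up to $O(\delta)$. With $\kappa=\operatorname{Re}\kappa_{12}$ and $K=\operatorname{diag}(\kappa,0)$, we obtain
$$[G(\rho)-K,\rho]=O(\delta).\tag{15}$$
By taking limits of gradients, every $\rho\in\Omega'$ has a subgradient satisfying (15). The Fubini argument of Lemma 5 now gives (8) with error $O(\delta)$, for $|x|\le2R$.

*Step 3: Populations.* Let $g_\tau(x)$ be the right derivative of $f_\tau$ at $\pi_x$ in the direction $Z_{12}$. It is non-decreasing and $O(1)$ for $|x|\le5R$. Let $\phi$ be this function for the species $\pi_0$ with the standard basis, and let $\Phi(a)=\int_0^a\phi$.

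By (3), an affinity difference $\delta$ allows an exchange of weight $c\delta$, for a constant $c>0$. Using (14) in both directions, we get
$$\phi(x-y-\delta)-O(\delta)\le g_\tau(x)\le\phi(x-y+\delta)+O(\delta)$$
for $|x|\le2R$. Since $\phi$ is monotone and bounded, this implies
$$\int_{-2R}^{2R}|g_\tau(x)-\phi(x-y)|\,dx=O(\delta).\tag{16}$$

*Step 4: The functional equation.* By Step 2,
$$E(x):=\int_{-x}^x(g_\tau(s)-\kappa)\,p'(s)\,ds=O(\delta)\qquad(0\le x\le2R).$$
Since $p'$ is even, $\int_{-x}^x(g_\tau-\kappa)=\int_0^xE'/p'$. Integration by parts shows that this is $O(\delta)$. Together with (16), we obtain (9) with error $O(\delta)$ for $|m|,|x|\le2R$. All third differences (10) of $\Phi$ inside $[-2R,2R]$ are therefore $O(\delta)$.

Whitney's theorem [13] states that a continuous function on a compact interval differs from some polynomial of degree at most two by at most an absolute constant times the supremum of the moduli of its third differences. As $\Phi(0)=0$, we get $\Phi(a)=Ca^2/2+C_1a+O(\delta)$ on $[-2R,2R]$, with $C=O(1)$. Convexity of $\Phi$ gives $C\ge-O(\delta)$, so we may take $C\ge0$.

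For the maximally mixed species with the reversed basis, $g_\tau(x)=-\phi(-x)$ almost everywhere. Hence (16) gives $\Phi(1)-\Phi(-1)=O(\delta)$, that is, $C_1=O(\delta)$. We conclude that
$$\Psi(a):=\Phi(a)-Ca^2/2=O(\delta)\qquad(|a|\le2R).\tag{17}$$
For $|y|\le R$, the approximate form of (9) at $x=1$ now gives $\kappa=-Cy+O(\delta)$. For these species, (15) becomes
$$[G(\xi)+C\log\tau,\xi]=O(\delta).\tag{18}$$

*Step 5: Driving.* Let $\rho,\sigma\ge\lambda$ have dimension between $2$ and $d$, and run either protocol of Appendix A with $n=\lceil1/\delta\rceil$. Put $h=f(\cdot,\sigma)-CS(\cdot\|\sigma)$ and $h_\tau=f_\tau-CS(\cdot\|\tau)$. Each collision increases $h$ by at most
$$C\Sigma+h_\tau(\xi)-h_\tau(\xi')+O(\delta^2).$$
There are $O(1/\delta)$ collisions, so the terms $C\Sigma$ and $O(\delta^2)$ sum to $O(\delta)$. Each qubit changes by $O(\delta)$. Convexity of $f_\tau$ and smoothness of $S$ give
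$$h_\tau(\xi)-h_\tau(\xi')\le\operatorname{tr}\big(\Gamma(\xi-\xi')\big)+O(\delta^2),\qquad\Gamma=G(\xi)-C\log\xi+C\log\tau .$$
For a correction, the right side is $O(\delta^2)$ because $\xi'-\xi=O(\delta^2)$. For a rotation, it is $O(\delta^2)$ by (12), because $[\Gamma,\xi]=O(\delta)$ by (18).

For an exchange of weight $\gamma$, the same argument on diagonal states gives the bound $-\gamma\,\psi(a_{12}(\xi))+O(\delta^2)$, where $\psi(a)=\phi(a)-Ca$. These terms are estimated together. Along a segment $\rho(s)=\rho(0)-sZ_{ij}$, Eq. (11) shows that the qubits have affinities $A(k\gamma)$, $k=0,\dots,n-1$, with $A(s)=a_{ij}(\rho(s))-b\gamma$. Here $|A|\le2R$, $A'\le-4$ and $A''=O(1)$. The function $\psi\circ A$ has total variation $O(1)$, so
$$\sum_{k=0}^{n-1}\gamma\,\psi(A(k\gamma))=\int_0^{n\gamma}\frac{(\Psi\circ A)'(s)}{A'(s)}\,ds+O(\delta).$$
By integration by parts and (17), this is $O(\delta)$.

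Thus $h$ increases by at most $O(\delta)$ in either protocol. Hence $|h(\rho)-h(\sigma)|=O(\delta)$. Since $h(\sigma)=O(\varepsilon)$, the claimed bound follows.

*Optimality.* Fix any $\mu\in(0,\lambda]$. For $0<t\le1$, the Rényi divergence
$$D_{1+t}(\rho\|\sigma)=t^{-1}\log\operatorname{tr}(\rho^{1+t}\sigma^{-t})$$
has Properties 2 and 3 exactly [19]. Write $D_{1+t}=S+t\,r_t$. The remainder $r_t$ extends to $t=0$ and is jointly smooth in $t$ and the two full-rank states. On states $\ge\mu^2$, it therefore has a Lipschitz constant $L_1$ in trace norm that does not depend on $t$. With $v=\|\rho_{AB}-\rho_A\otimes\rho_B\|_1$, Pinsker's inequality gives
$$D_{1+t}(\rho_{AB}\|\sigma_A\otimes\sigma_B)-D_{1+t}(\rho_A\otimes\rho_B\|\sigma_A\otimes\sigma_B)\ge\tfrac12v^2-L_1tv\ge-\tfrac12L_1^2t^2 .$$
So Property 4 holds with error $O(t^2)$.

On the other hand, $r_0(\pi_x,\pi_0)=x^2p'(x)/2$, whereas $S(\pi_x\|\pi_0)=\int_0^xs\,p'(s)\,ds$. The ratio of their derivatives is $1+xp''(x)/(2p'(x))$, which is not constant near $x=0$. Hence $r_0$ is not a multiple of $S$ on the pairs $\ge\lambda$. For small $t$, the uniform distance on these pairs between $D_{1+t}$ and every multiple of $S$ is then at least $ct$, for some $c>0$. Dividing $D_{1+t}$ by a constant, so that it is bounded by one on the domain, completes the proof. ∎
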